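\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\Z}{\mathbb Z}
\newcommand{\R}{\mathbb R}
\newcommand{\red}{\sqsubseteq}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\vol}{vol}

\title{On Scaling Algorithms for Approximately Counting Integer Points:\\
A Strongly Polynomial Reduction to Small Right-Hand Sides}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Proximity and scaling theorems show that a large right-hand side does not by itself make an integer-linear program hard to optimize. We prove the same for approximate counting. Let $A$ be an integer matrix with $n$ columns, whose fibers $\{x\ge0: Ax=b\}$ are bounded and whose circuits have entries of absolute value at most $\kappa$. Given one integer point of a fiber, we approximate the number of all its integer points within a factor $e^{\varepsilon}$ from $O(n\log R)$ counts for the same matrix, at right-hand sides $Ap$ with $p\in\{0,\dots,2R\}^n$ and $R=\widetilde O(n^3\kappa/\varepsilon)$. The reduction is deterministic and strongly polynomial, and it also approximates volumes. It rests on a geometric fact: the number of integer points per unit volume is nearly the same in all windows of radius much larger than $n^2\kappa$ centered in the fiber, however thin the fiber is. We deduce deterministic, strongly polynomial approximation schemes for the number of solutions and the volume of $N$-fold and $N$-fold 4-block programs with fixed blocks (rounding is used to find a first integer solution). We also show that approximately counting the solutions of bounded systems of difference constraints, with binary-encoded data, is equivalent to \#BIS.
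\end{abstract}

\noindent\textit{Key words:} scaling, proximity, circuit, augmentation, approximate counting, vector partition function, $N$-fold integer program, strongly polynomial algorithm.

\noindent\textit{MSC:} Primary 90C10; secondary 68W25, 52B20, 52B55.

\section{Introduction.}

We study the problem of measuring the feasible set
\begin{equation}\label{system}
  \{\,x\ :\ Ax=b,\ x\ge 0,\ x\in X\,\},
\end{equation}
where $A\in\Z^{d\times n}$ and $b\in\Z^d$. For $X=\Z^n$ (the ILP case) we want its cardinality $\varphi_A(b)$, the value of the vector partition function of $A$. For $X=\R^n$ (the LP case) we denote the set by $P(b)$ and want its volume. We assume throughout that $\ker(A)\cap\R^n_{\ge0}=\{0\}$, so that $P(b)$ is a polytope. Volume is measured in the affine hull of $P(b)$, normalized so that the lattice of integer vectors parallel to $P(b)$ has covolume one. A point has volume one.

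For optimization over \eqref{system}, the role of $b$ is well understood. Edmonds and Karp \cite{EK} solved minimum-cost flow problems one binary scale at a time. Tardos \cite{Tardos} solved linear programs in a number of arithmetic operations polynomial in the encoding length of $A$ alone. Cook, Gerards, Schrijver and Tardos \cite{CGST} showed that an integer optimum, if one exists, lies within a distance of the real optimum that depends only on $A$. Hochbaum and Shanthikumar \cite{HS} combined proximity with scaling for separable convex objectives. De Loera, Hemmecke and Lee \cite{DHL} bounded the number of steepest-descent augmentations by the size of the Graver basis of $A$, and so obtained a strongly polynomial algorithm for $N$-fold programs with fixed blocks. Kouteck\'y, Levin and Onn \cite{KLO} made the exponent independent of the blocks. In these results, short moves at suitable scales are enough to solve a problem with huge data. We ask whether they are also enough to count its solutions.

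For exact counting they are not, unless $\mathrm{FP}=\#\mathrm P$. Barvinok's algorithm \cite{Barvinok} needs fixed dimension. Two-rowed contingency tables are easy to count when the margins are small, and \#P-hard to count when the margins are written in binary \cite{DKM}.

For approximate counting, large data have been handled for particular families. When a polytope contains a sufficiently large ball, counting its integer points reduces to computing its volume \cite{DKM,KV}, for which there is a randomized algorithm \cite{DFK}. The difficulty lies with polytopes that are wide in some directions and thin in others. The closest predecessors of our work are due to Cryan and Dyer \cite{CD} and Cryan, Dyer and Randall \cite{CDR}. They treated tables with a fixed number of rows by combining exact counting on a small part with volume estimation on a large part. For such tables without cell bounds there are also a dynamic-programming scheme \cite{Dyer} and a deterministic scheme \cite{GKMSVV}. Random walks have been analyzed for $2\times\dots\times2\times N$ tables \cite{MMO} and for fibers in fixed dimension \cite{SW}. A recent preprint \cite{OpenAI} gives a fully polynomial randomized approximation scheme (FPRAS) for two-way tables of arbitrary dimensions with binary-encoded margins and cell bounds, zero bounds included. We know of no published result that removes large right-hand sides from approximate counting for a general matrix.

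Our bounds are expressed through the \emph{circuits} of $A$. These are the nonzero integer vectors of $\ker(A)$ with inclusion-minimal support and relatively prime entries. Throughout, $\kappa\ge1$ is a given integer that bounds the absolute values of their entries. By Cramer's rule, any bound on the subdeterminants of $A$ will do, so we can take $\kappa=1$ for totally unimodular matrices. We write $z\red v$ if $z_iv_i\ge0$ and $|z_i|\le|v_i|$ for all $i$. Every $v\in\ker(A)$ is a sum of at most $n$ terms $\alpha g\red v$, with $\alpha>0$ real and $g$ a circuit \cite{Rockafellar}.

Systems $Ax=b$, $0\le x\le u$, with an arbitrary integer matrix $A$, are included in \eqref{system}. Adding slack variables gives the matrix
\begin{equation}\label{slack}
  \widehat A=\begin{pmatrix}A&O\\ I&I\end{pmatrix},
\end{equation}
whose circuits are the vectors $(g,-g)$ with $g$ a circuit of $A$. This changes neither $\kappa$, nor the count, nor the volume.

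\subsection{Our Contributions}

Our main result reduces approximate counting for \eqref{system}, for every matrix $A$ as above, to counting at right-hand sides whose size does not depend on $b$. We write $s\approx_\eta t$ if $e^{-\eta}t\le s\le e^{\eta}t$, and we always take $0<\varepsilon\le1$. For a vector $p$ and a number $T$, the vector $p\wedge T$ has entries $\min\{p_i,T\}$. The symbol $\log$ denotes the binary logarithm.

\begin{definition}[Query]
A \emph{query of size $T$} asks for $\varphi_A(Ap)$, where $p\in\{0,1,\dots,T\}^n$. Equivalently, it asks for the number of moves available at $p$, that is, of integer vectors $z\in\ker(A)$ with $p+z\ge0$. An answer $a$ has \emph{accuracy} $\eta$ if $a\approx_\eta\varphi_A(Ap)$.
\end{definition}

For the matrix \eqref{slack}, a query of size $T$ counts the integer vectors of $\ker(A)$ in a box that contains $0$ and is contained in $[-T,T]^n$.

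\begin{definition}[Strongly Polynomial Scheme]
An approximation scheme is \emph{strongly polynomial} if it reaches accuracy $\varepsilon$ with a number of arithmetic operations ($+,-,\times,\div$ and comparisons) that is polynomial in the dimensions of the matrix and in $1/\varepsilon$, and all the numbers it handles have encoding length polynomial in the input length and $1/\varepsilon$.
\end{definition}

We begin with the geometric statement behind the algorithms.

\begin{theorem}[Uniform density]\label{thm:density}
Suppose that $P=P(b)$ contains an integer point, and let $r=\dim P$. Let $K$ be a closed convex set that contains a cube $p+[-R,R]^n$, where $p\in P$ and $R>n\kappa$. Then
\[
 \Bigl(1-\frac{n\kappa}{R}\Bigr)^{r}\,\frac{|P\cap\Z^n|}{\vol(P)}
 \ \le\ \frac{|P\cap K\cap\Z^n|}{\vol(P\cap K)}\ \le\
 \Bigl(1+\frac{n\kappa}{R}\Bigr)^{r}\,\frac{|P\cap\Z^n|}{\vol(P)}.
\]
\end{theorem}

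The classical proximity argument shows that $P\cap K$ contains an integer point. Theorem~\ref{thm:density} says that it contains its fair share of them once $R$ is large compared with $n^2\kappa$. The polytope need not contain a large ball, and $p$ may be a vertex. The density $|P\cap\Z^n|/\vol(P)$ may be exponentially far from one, and the window may hold an arbitrarily small fraction of $P$.

Comparing consecutive scales makes the volumes cancel, and leads to our main theorem. Let $R_\varepsilon$ be the least power of two with $R_\varepsilon\ge 8n^3\kappa(\log R_\varepsilon+3)/\varepsilon$. We set
\begin{equation}\label{parameters}
  J_\varepsilon=n(\log R_\varepsilon+3),\qquad\text{and note that}\qquad
  R_\varepsilon=O\Bigl(\frac{n^3\kappa}{\varepsilon}\log\frac{2n\kappa}{\varepsilon}\Bigr).
\end{equation}

\begin{theorem}[ILP case]\label{thm:ilp}
Let $x_0$ be a given integer point of $P(b)$.
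\begin{enumerate}
\item[(a)] For all integers $R\ge2n\kappa$ and $m\ge0$ with $\|x_0\|_\infty<2^m$,
\[
 \varphi_A(b)\ \approx_{4mn^2\kappa/R}\ \prod_{k=0}^{m-1}
 \frac{\varphi_A\bigl(A(\lfloor x_0/2^{k}\rfloor\wedge 2R)\bigr)}
      {\varphi_A\bigl(A(\lfloor x_0/2^{k+1}\rfloor\wedge R)\bigr)}.
\]
\item[(b)] A deterministic algorithm computes a number $Z\approx_\varepsilon\varphi_A(b)$ from at most $2J_\varepsilon$ queries of size $2R_\varepsilon$, answered with accuracy $\varepsilon/(8J_\varepsilon)$. It performs $O(J_\varepsilon^2)$ further arithmetic operations, on numbers whose length is polynomial in that of the input and the answers.
\end{enumerate}
\end{theorem}

\begin{theorem}[LP case]\label{thm:lp}
Let $x_0$ be a given rational point of $P(b)$. A deterministic algorithm computes a number $Z\approx_\varepsilon\vol(P(b))$ from at most $2J_\varepsilon+2$ queries. Their size and accuracy, and the further work, are bounded as in Theorem~\ref{thm:ilp}(b).
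\end{theorem}

In these two algorithms, the number of queries, their size and the number of operations are bounded independently of $b$ and $x_0$. This has the following immediate consequence.

\begin{corollary}\label{cor:transfer}
Consider a class of matrices for which $\kappa$ is bounded by a polynomial in $n$. Suppose that queries of size $T$ can be answered with accuracy $\eta$ in time polynomial in $d$, $n$, $T$ and $1/\eta$. Then, given an integer feasible point, the count has a strongly polynomial approximation scheme. So does the volume, given a rational feasible point. The schemes are deterministic if the algorithm for the queries is, and randomized otherwise.
\end{corollary}

Thus, for such a class, a pseudo-polynomial counting algorithm always yields a strongly polynomial approximation scheme. In the randomized case, one takes medians so that all answers are accurate with probability at least $3/4$. The dependence of the query size on $1/\varepsilon$ and on $\kappa$ cannot be made logarithmic.

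\begin{proposition}\label{prop:limits}
Consider deterministic reductions that, given $x_0$, approximate $\varphi_A(b)$ from exactly answered queries, as in Theorem~\ref{thm:ilp}(b).
\begin{enumerate}
\item[(a)] Unless $\mathrm{FP}=\#\mathrm P$, none has query size and running time polynomial in the input length, $\kappa$ and $\log(1/\varepsilon)$.
\item[(b)] Unless $\mathrm P=\mathrm{NP}$, none has query size and running time polynomial in the input length, $\log\kappa$ and $1/\varepsilon$.
\end{enumerate}
\end{proposition}

With randomization a single query is enough. One may then add any number of inequalities with arbitrary coefficients, provided they have enough slack at some real feasible point.

\begin{corollary}\label{cor:side}
Let $x_0$ be a given integer point of $P(b)$, and let $R=\lceil 8n^2\kappa/\varepsilon\rceil$. Let $c_j^\top x\le f_j$ be a possibly empty system of rational inequalities. Suppose that some $p\in P(b)$ satisfies $c_j^\top p+R\|c_j\|_1\le f_j$ for all $j$. Then the number of integer points of $P(b)$ that satisfy the system can be found with accuracy $\varepsilon$, with probability at least $3/4$, in time polynomial in the input length and $1/\varepsilon$, using one query of size $R$ and accuracy $\varepsilon/4$.
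\end{corollary}

Next we apply the reduction to the two basic kinds of totally unimodular systems. Recall that \#BIS is the problem of counting independent sets in bipartite graphs.

\begin{corollary}\label{cor:tu}
In both parts the data are integers written in binary.
\begin{enumerate}
\item[(a)] Counting the integer solutions of a system of difference constraints $y_i-y_j\le f_{ij}$, with finite bounds $l\le y\le u$, is equivalent to \#BIS under approximation-preserving reductions.
\item[(b)] Using the FPRAS of the preprint \cite{OpenAI} as a subroutine, the number of integer flows in a capacitated network with prescribed demands has a strongly polynomial randomized approximation scheme. This includes two-way contingency tables of arbitrary dimensions.
\end{enumerate}
\end{corollary}

Finally we turn to block structure. An \emph{$N$-fold 4-block matrix} has the form
\[
 \begin{pmatrix}
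   C & B & B & \cdots & B\\
   E & F & O & & O\\
   E & O & F & & O\\
   \vdots & & & \ddots & \\
   E & O & O & & F
 \end{pmatrix},
\]
with $N$ copies of $F$. Without the first block column it is an \emph{$N$-fold matrix}. The following is a counting counterpart of the strongly polynomial algorithm of \cite{DHL}.

\begin{theorem}\label{thm:nfold}
Consider the systems $Ax=b$, $0\le x\le u$, with integer vectors $b$ and $u$ written in binary.
\begin{enumerate}
\item[(a)] If $A$ is an $N$-fold or $N$-fold 4-block matrix with fixed blocks, then the number of integer solutions and the volume have deterministic, strongly polynomial approximation schemes.
\item[(b)] The same holds if $A$ has a fixed number of rows and entries bounded by a polynomial in $n$.
\end{enumerate}
Unless an integer solution is supplied, the counting schemes also round $n$ rational numbers down to integers.
\end{theorem}

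For a table with one long axis, the margins that retain the index of that axis give the diagonal blocks of an $N$-fold matrix, and the other margins give its top rows. Hence:

\begin{corollary}\label{cor:tables}
Fix $m_1,\dots,m_k$ and a choice of which margins to prescribe. The schemes of Theorem~\ref{thm:nfold} approximate the number of $m_1\times\dots\times m_k\times N$ tables with given margins and cell bounds, and the volume of the corresponding transportation polytope.
\end{corollary}

\section{Proofs}

We first prove two lemmas on which all the results depend. Let $L=\ker(A)\cap\Z^n$. Call a vector $v\in\R^n$ \emph{reduced} if no nonzero $z\in L$ satisfies $z\red v$. The first lemma is the usual proximity estimate \cite{CGST}.

\begin{lemma}\label{lem:short}
Every reduced $v\in\ker(A)$ satisfies $\|v\|_\infty\le n\kappa$.
\end{lemma}

\begin{proof}
Write $v$ as a sum of at most $n$ terms $\alpha g\red v$ with $g$ a circuit. If some $\alpha$ were at least one, then $g\red v$. So every $\alpha$ is less than one, and the bound follows.
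\end{proof}

The second lemma matches whole distributions instead of single points. Its proof keeps the sum of two independent samples fixed. This device is familiar from the complementary pairs of matchings of Jerrum and Sinclair \cite{JS}, and repeating it is a localization scheme in the spirit of Chen and Eldan \cite{CE}. For a single row of ones, the conclusion is closely related to Efron's monotonicity theorem \cite{Efron}. A \emph{box} is a product of $n$ compact intervals.

\begin{lemma}\label{lem:coupling}
Let $\Lambda$ and $\Lambda'$ be translates of $L$ by real vectors, and let $Q$ be a box that meets both. Then there are jointly distributed random vectors $Y$ and $Y'$ such that $Y$ is uniform on $\Lambda\cap Q$, $Y'$ is uniform on $\Lambda'\cap Q$, and $Y'-Y$ is always reduced.
\end{lemma}

\begin{proof}
We use induction on $|\Lambda\cap Q|+|\Lambda'\cap Q|$. Suppose first that $\Lambda\cap Q=\{y\}$ and $\Lambda'\cap Q=\{y'\}$. If $z\in L$ and $z\red y'-y$, then each coordinate of $y+z$ lies between those of $y$ and $y'$. Thus $y+z\in\Lambda\cap Q$, and so $z=0$.

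Otherwise, choose $y\in\Lambda\cap Q$ and $y'\in\Lambda'\cap Q$ uniformly and independently. Their sum $w=y+y'$ takes at least two values. For each value, the set
\[
  Q_w=Q\cap(w-Q)
\]
is a box. Since $w-\Lambda=\Lambda'$, the pairs with sum $w$ are exactly the pairs $(x,w-x)$ with $x\in\Lambda\cap Q_w$, and $x\mapsto w-x$ is a bijection from $\Lambda\cap Q_w$ to $\Lambda'\cap Q_w$. So, conditionally on $w$, the point $y$ is uniform on $\Lambda\cap Q_w$ and the point $y'$ is uniform on $\Lambda'\cap Q_w$.

Call a value $w$ \emph{idle} if $\Lambda\cap Q_w=\Lambda\cap Q$ and $\Lambda'\cap Q_w=\Lambda'\cap Q$. By the bijection, an idle value is the sum of the barycenters of $\Lambda\cap Q$ and $\Lambda'\cap Q$. Hence at most one value is idle, and $w$ is not idle with positive probability. Conditioning on an idle value leaves the law of $y$ and the law of $y'$ unchanged. Therefore conditioning on the complementary event also leaves both laws unchanged.

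Now draw $w$ conditionally on not being idle, and draw $(Y,Y')$ from the coupling that the induction hypothesis gives for $Q_w$. By the last two paragraphs, $Y$ and $Y'$ have the required laws. Their difference is reduced by construction.
\end{proof}

\subsection{Proof of Theorem \ref{thm:density}}

We prove the statement for all translates of $L$ and all real $b$, because the scaling algorithm needs this generality. Let $P=P(b)$ be nonempty and of dimension $r$. Let $\nu$ be the uniform probability measure on $P$. For $y\in P$, let $\mu_y$ be the uniform probability measure on the finite set $P\cap(y+L)$.

\begin{lemma}\label{lem:density}
Let $K$ be a closed convex set containing $p+[-R,R]^n$, where $p\in P$ and $\theta:=n\kappa/R<1$. Then, for every $y\in P$,
\[
  (1-\theta)^r\,\nu(K)\ \le\ \mu_y(K)\ \le\ (1+\theta)^r\,\nu(K).
\]
\end{lemma}

\begin{proof}
First, $\nu$ is the average of the measures $\mu_{y'}$. To see this, let $L_0$ consist of the vectors of $L$ parallel to $P$, and let $m(x)=|P\cap(x+L)|$. For a closed set $S$, the substitution $x=y'+z$, under which $m(x)=m(y')$, gives
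\begin{align*}
 \int_P\mu_{y'}(S)\,dy'
 &=\sum_{z\in L_0}\int_P\frac{\one[\,y'+z\in P\cap S\,]}{m(y')}\,dy'\\
 &=\int_{P\cap S}\frac{|\{z\in L_0: x-z\in P\}|}{m(x)}\,dx\ =\ \vol(P\cap S).
\end{align*}

Next, let $S$ and $S'$ be closed sets with $S+[-n\kappa,n\kappa]^n\subseteq S'$. For $y'\in P$, apply Lemma~\ref{lem:coupling} to $y+L$, $y'+L$ and a box $[0,U]^n$ that contains $P$. The two random vectors have laws $\mu_y$ and $\mu_{y'}$. Their difference lies in $\ker(A)$, so by Lemma~\ref{lem:short} its maximum norm is at most $n\kappa$. Hence $\mu_y(S)\le\mu_{y'}(S')$ and $\mu_{y'}(S)\le\mu_y(S')$. Averaging over $y'$, we get
\begin{equation}\label{sandwich}
  \mu_y(S)\le\nu(S')\qquad\text{and}\qquad \nu(S)\le\mu_y(S').
\end{equation}

Finally, let $K_t=p+t(K-p)$ for $t>0$. Since $K$ is convex and $[-n\kappa,n\kappa]^n\subseteq\theta(K-p)$, we have $K_t+[-n\kappa,n\kappa]^n\subseteq K_{t+\theta}$. So \eqref{sandwich} yields
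\[
  \nu(K_{1-\theta})\ \le\ \mu_y(K)\ \le\ \nu(K_{1+\theta}).
\]
For $0<s\le1$, the homothety with center $p$ and ratio $s$ maps $P\cap K_t$ into $P\cap K_{st}$. Thus $\nu(K_{st})\ge s^r\nu(K_t)$. In particular $\nu(K_{1-\theta})\ge(1-\theta)^r\nu(K)$ and $\nu(K_{1+\theta})\le(1+\theta)^r\nu(K)$.
\end{proof}

If $y$ is an integer point of $P$, then $P\cap(y+L)=P\cap\Z^n$. Also $\nu(K)>0$, because $K$ contains a neighborhood of $p$. Theorem~\ref{thm:density} follows by rearranging. \qed

\subsection{Proof of Theorem \ref{thm:ilp}}

For a real vector $p\ge0$, consider the polytope of real moves at $p$, its number of integer points, and its volume:
\[
  M(p)=\{z\in\ker(A): z\ge-p\}=P(Ap)-p,\qquad
  \Phi(p)=|M(p)\cap\Z^n|,\qquad V(p)=\vol(M(p)).
\]
We have $\Phi(p)=\Phi(\lfloor p\rfloor)=\varphi_A(A\lfloor p\rfloor)$. In particular $\Phi(x_0)=\varphi_A(b)$, and $\Phi(p)=1$ whenever $\|p\|_\infty<1$.

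If $p$ and $q$ have the same support, then $M(p)$ and $M(q)$ agree near the origin. So the linear hull of $M(p)$, and its dimension $r(p)$, depend only on the support of $p$. Also $V(tp)=t^{r(p)}V(p)$ for $t>0$.

\begin{lemma}\label{lem:scales}
Let $R\ge2n\kappa$, $\eta=2n^2\kappa/R$ and $p\ge0$.
\begin{enumerate}
\item[(a)] For every $T\ge R$, we have $\Phi(p)/V(p)\approx_\eta\Phi(p\wedge T)/V(p\wedge T)$.
\item[(b)] We have $\Phi(p)/\Phi(p/2)\approx_{2\eta}\Phi(p\wedge2R)/\Phi((p/2)\wedge R)$.
\item[(c)] Suppose that $p$ and $q\ge0$ have the same support and that all their nonzero entries are at least $R$. Then $\Phi(p)/\Phi(q)\approx_{2\eta}V(p)/V(q)$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), apply Lemma~\ref{lem:density} to $P=P(Ap)$, $y=p$ and $K=\{x: x_i\ge p_i-T\text{ for all }i\}$. Here $P\cap K=p+M(p\wedge T)$, so
\[
  \mu_p(K)=\Phi(p\wedge T)/\Phi(p),\qquad \nu(K)=V(p\wedge T)/V(p).
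\]
Since $\theta=n\kappa/R\le1/2$, we have $(1-\theta)^n\ge e^{-2n\theta}=e^{-\eta}$ and $(1+\theta)^n\le e^{\eta}$.

For (b), apply (a) to $p$ with $T=2R$, and to $p/2$ with $T=R$. Because $(p/2)\wedge R=(p\wedge2R)/2$, we get
\[
 \frac{\Phi(p)}{\Phi(p\wedge2R)}\approx_\eta\frac{V(p)}{V(p\wedge2R)}
 =\frac{V(p/2)}{V((p/2)\wedge R)}\approx_\eta\frac{\Phi(p/2)}{\Phi((p/2)\wedge R)}.
\]

For (c), apply (a) to $p$ and to $q$ with $T=R$, and use $p\wedge R=q\wedge R$.
\end{proof}

\subsubsection{Proof of part (a): the product formula.}
Multiply the estimates of Lemma~\ref{lem:scales}(b) for $p=x_0/2^k$, $k=0,\dots,m-1$. The left-hand sides telescope to $\Phi(x_0)/\Phi(x_0/2^m)=\varphi_A(b)$. The total error is $2m\eta=4mn^2\kappa/R$. \qed

\subsubsection{Proof of part (b): skipping the empty scales.}
The product in part (a) has one factor for each bit of $\|x_0\|_\infty$. We shorten it by crossing in one step every long range of scales that contains no entry of $x_0$. Write $R=R_\varepsilon$ and $J=J_\varepsilon$. Then $R\ge2n\kappa$, $J\ge3$, and
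\[
  \eta=2n^2\kappa/R\le\varepsilon/(4J).
\]
Start with $p:=x_0$ and $Z:=1$. While $p$ has an entry that is at least one, perform the following round.
\begin{enumerate}
\item Obtain answers $a$ and $a'$ to the queries $\Phi(p\wedge2R)$ and $\Phi((p/2)\wedge R)$. Let $\beta$ be the smallest entry of $p$ that is at least one.
\item (\emph{Short round.}) If $\beta\le2R$, set $Z:=Za/a'$ and $p:=p/2$.
\item (\emph{Long round.}) If $\beta>2R$, let $r$ be the integer nearest to $\log(a/a')$. Set $Z:=Z(\beta/R)^r$ and $p:=(R/\beta)p$.
\end{enumerate}
When the loop ends, return $Z$.

\medskip\noindent\emph{Number of rounds.}
All entries of $p$ are scaled by the same factor. So a coordinate that attains $\beta$ continues to attain it until it drops below one. After at most one long round this coordinate is at most $2R$. After at most $\log R+2$ short rounds it is then below one, where it stays. Hence there are at most $n(\log R+3)=J$ rounds.

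\medskip\noindent\emph{Accuracy.}
We claim that each round changes the product $Z\,\Phi(p)$ by a factor between $e^{-\gamma}$ and $e^{\gamma}$, where
\[
  \gamma=2\eta+2\cdot\frac{\varepsilon}{8J}\le\frac{3\varepsilon}{4J}\le\frac14.
\]
For a short round this follows from Lemma~\ref{lem:scales}(b) and the accuracy of the two answers.

In a long round, every entry of $p$ is below one or above $2R$. Obtain $\bar p$ from $p$ by setting the entries below one to zero, and let $s$ be the $0/1$ vector with the same support as $\bar p$. The two queries have the values $\Phi(2Rs)$ and $\Phi(Rs)$. By Lemma~\ref{lem:scales}(c), $a/a'\approx_\gamma2^{r(\bar p)}$. Since $e^{1/4}<\sqrt2$, the algorithm finds $r=r(\bar p)$ exactly.

Let $t=R/\beta<1$. Then $\Phi(p)=\Phi(\bar p)$ and $\Phi(tp)=\Phi(t\bar p)$, and the nonzero entries of $t\bar p$ are at least $R$. So Lemma~\ref{lem:scales}(c) gives
\[
  \Phi(p)/\Phi(tp)\approx_{2\eta}V(\bar p)/V(t\bar p)=(\beta/R)^r,
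\]
which proves the claim. At the start $Z\,\Phi(p)=\Phi(x_0)$, and at the end $\Phi(p)=1$. Therefore the output satisfies
\begin{equation}\label{output}
  Z\approx_{3\varepsilon/4}\Phi(x_0).
\end{equation}

\medskip\noindent\emph{Work.}
To form a query we need the integer parts of $n$ numbers in $[0,2R]$. Binary search finds them with $O(n\log R)$ operations. In a long round, $r\in\{0,\dots,n\}$ is found by comparing $(a/a')^2$ with the odd powers of two. So each round costs $O(J)$ operations, and no rounding operation is needed. The vector $p$ always equals $x_0$ multiplied by $2^{-k}$ or by $2^{-k}R/\xi$, where $k\le J$ and $\xi$ is an entry of $x_0$. The number $Z$ is a product of at most $J$ factors, each a quotient of two answers or a power $(\beta/R)^r$ with $r\le n$. Hence all numbers have polynomial length. \qed

\subsection{Proof of Theorem \ref{thm:lp}}

We have $\vol(P(b))=V(x_0)$. If $x_0=0$, the volume is one. Otherwise choose $t>0$ so that the smallest nonzero entry of $p=tx_0$ equals $R=R_\varepsilon$, and let $s$ be the $0/1$ vector with the same support. As in a long round, the two queries $\Phi(2Rs)$ and $\Phi(Rs)$ determine $r=r(x_0)$.

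By Lemma~\ref{lem:scales}(c), $\Phi(p)/V(p)\approx_{2\eta}\Phi(\lambda p)/V(\lambda p)$ for every $\lambda\ge1$. The right-hand side tends to one as $\lambda\to\infty$, by our normalization of volume. Thus
\[
  V(x_0)=t^{-r}V(p)\approx_{2\eta}t^{-r}\Phi(p).
\]
The proof of \eqref{output} did not use the integrality of the starting vector. So we run the same loop from $p$ and multiply its output by $t^{-r}$. The total error is at most $3\varepsilon/4+\varepsilon/(2J)<\varepsilon$. \qed

\subsection{Proof of Proposition \ref{prop:limits}}

For (a), consider two-rowed contingency tables, for which $\kappa=1$. A query of size $T$ is answered exactly, in time polynomial in $n$ and $T$, by dynamic programming over the partial sums of the first row. The true count is at most exponential in a polynomial of the input length. So an $\varepsilon$ with polynomially bounded $\log(1/\varepsilon)$ determines it exactly. This count is \#P-hard \cite{DKM}.

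For (b), take a graph and the system with an equation $x_v+s_v=1$ for each vertex and an equation $x_v+x_w+s_{vw}=1$ for each edge. Its nonnegative integer solutions correspond to the independent sets, and the empty set gives a known solution. Their number is NP-hard to approximate within a constant factor (see \cite{DGGJ}).

Write this system as $Ax=b$, with $n$ variables. Append $n$ variables $y$ and the equations $y=2^nx$. The count does not change, and the input length and $\log\kappa$ remain polynomial in $n$. A query of size $T<2^n$ counts integer vectors $(z,2^nz)$ with $Az=0$ and all entries at least $-T$. This forces $z\ge0$ and hence $z=0$, so the answer is one. For large $n$, all queries of polynomial size are therefore trivial, and the reduction would approximate the count in polynomial time. \qed

\subsection{Proof of Corollaries \ref{cor:side} and \ref{cor:tu}}

\subsubsection{Proof of Corollary \ref{cor:side}: one query.}
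Let $P=P(b)$. Let $K$ be the solution set of the added inequalities, and let $K_0=\{x: x\ge x_0-R\one\}$. They contain cubes of radius $R$ centered at $p$ and at $x_0$, respectively. Applying Theorem~\ref{thm:density} to both sets gives
\[
  |P\cap K\cap\Z^n|\ \approx_{4n^2\kappa/R}\ \varphi_A\bigl(A(x_0\wedge R)\bigr)\,\frac{\vol(P\cap K)}{\vol(P\cap K_0)},
\]
and $4n^2\kappa/R\le\varepsilon/2$. The two rational polytopes have the same affine hull. We parametrize that hull and estimate each volume with accuracy $\varepsilon/8$, using the FPRAS for the volume of convex bodies \cite{DFK}. \qed

\subsubsection{Proof of part (a) of Corollary \ref{cor:tu}: difference constraints.}
Counting the downsets of a partial order is equivalent to \#BIS \cite{DGGJ}. It is the special case of our problem with $l=0$, $u=\one$ and all $f_{ij}=0$.

Conversely, shift $l$ to zero and add a slack variable to each difference constraint and each upper bound. This gives a system \eqref{system} with a totally unimodular matrix, so $\kappa=1$. A shortest-path computation finds an integer solution or shows that there is none. Now apply Theorem~\ref{thm:ilp}(b).

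Each query counts the integer solutions of a system of difference constraints inside a cube of radius $2R_\varepsilon$. Introduce a Boolean variable for each statement ``$y_i\ge t$'' with $t$ an integer in that range. Both the consistency of these variables and the difference constraints are expressed by implications between two variables and by forced values. Remove all forced variables, including those forced through implications, and identify variables that imply each other. The solutions now correspond to the downsets of a partial order of polynomial size. \qed

\subsubsection{Proof of part (b) of Corollary \ref{cor:tu}: flows.}
Loops contribute explicit factors to the count, so assume that there are none. Use \eqref{slack} with the node-arc incidence matrix, for which $\kappa=1$. The maximum-flow algorithm of \cite{EK} finds an integer feasible flow, or shows that there is none, in strongly polynomial time. Each query counts the integer flows in the same network, with capacities $u'$ and demands $b'$ bounded by a polynomial in $n$ and $1/\varepsilon$.

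Encode such a flow $x$ as a table with one row for each arc and one column for each node. In the row of arc $e$, put $x_e$ in the column of its head and $u'_e-x_e$ in the column of its tail. Bound these two cells by $u'_e$ and the other cells by zero. The sum of row $e$ is $u'_e$. Flow conservation says that the sum of column $v$ is $b'_v$ plus the total capacity of the arcs leaving $v$. This is a bijection onto a set of cell-bounded tables with polynomially bounded data. The FPRAS of \cite{OpenAI} answers the query, and Corollary~\ref{cor:transfer} applies. \qed

\subsection{Proof of Theorem \ref{thm:nfold}}

We check the hypotheses of Corollary~\ref{cor:transfer} for the matrix \eqref{slack}, and then find a starting point.

\medskip\noindent\emph{Circuits.}
Hemmecke, K\"oppe and Weismantel \cite{HKW} proved that, for fixed blocks, the $1$-norms of the Graver basis elements of an $N$-fold 4-block matrix are bounded by a polynomial in $N$. The Graver basis consists of the $\red$-minimal nonzero vectors of $L$, so it contains the circuits. Deleting the first block column creates no new circuit. Thus $\kappa$ is polynomially bounded in case (a). In case (b), let $a\ge1$ bound the absolute values of the entries of $A$. Cramer's rule allows $\kappa=d!\,a^d$.

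\medskip\noindent\emph{Small boxes.}
Consider the integer solutions of $Az=b'$ in a box contained in $[-H,H]^n$.

In case (a), enumerate the $H^{O(1)}$ values of the variables of the first block column. For each value, list the $H^{O(1)}$ choices of each block $z^i$ of variables that satisfy its own equations and bounds. Then compute, for $j=1,\dots,N$ in turn, the number of ways to obtain each value of $Bz^1+\dots+Bz^j$. There are $(NH)^{O(1)}$ such values.

In case (b), do the same with the partial sums of $Az$, one column at a time. They take at most $(2naH+1)^d$ values.

In both cases we count the solutions exactly, and find one if there is one, in time polynomial in $n$ and $H$. In particular, this answers the queries.

\medskip\noindent\emph{A starting point.}
Tardos's algorithm \cite{Tardos} finds a rational solution $p$ of $Ax=b$, $0\le x\le u$, or shows that there is none. It is strongly polynomial for these matrices. This is all that the volume scheme needs.

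For counting, suppose that an integer solution exists, and let $x$ be one that minimizes $\|p-x\|_1$. If some nonzero $z\in L$ satisfied $z\red p-x$, then $x+z$ would be a closer integer solution. So $p-x$ is reduced, and $\|p-x\|_\infty\le n\kappa$ by Lemma~\ref{lem:short}. We compute $\lfloor p\rfloor$, which takes $n$ roundings, and look for an integer vector $z$ with
\[
  Az=A(p-\lfloor p\rfloor),\qquad -\lfloor p\rfloor\le z\le u-\lfloor p\rfloor,\qquad \|z\|_\infty\le n\kappa+1.
\]
After the bounds are intersected, all data of this problem are polynomially bounded. The dynamic program either finds an integer solution $x_0=\lfloor p\rfloor+z$ or shows that the count is zero. \qed

\section{Concluding remarks}

We have shown that proximity and scaling extend from optimization to approximate counting. For matrices with polynomially bounded circuits, and given one feasible point, the whole difficulty of approximate counting is already present at polynomially bounded right-hand sides. The reduction does not make those small instances easy. Each of our applications needs its own method for them, and the exponent in Theorem~\ref{thm:nfold}(a) depends on the blocks.

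Three questions remain. First, Theorem~\ref{thm:density} reaches accuracy $\varepsilon$ with windows of radius $O(n^2\kappa/\varepsilon)$, and we have not determined the best possible dependence on $n$. Second, we have treated only systems whose variables are all integer or all real. It would be useful to reduce mixed-integer volumes to small pure counting problems in the same way. Third, Corollary~\ref{cor:tu} covers the two main building blocks in Seymour's decomposition \cite{Seymour}. Does approximate counting for every totally unimodular system reduce to \#BIS? By Theorem~\ref{thm:ilp}, it is enough to decide this for right-hand sides written in unary.

\end{document}
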